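# The Size of the Output Weights of Exact Two-Layered Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

An iterated difference $V_1\setminus V_2\setminus\cdots\setminus V_l$ of pseudo-polyhedra in $\mathbb R^N$ can be classified exactly by a two-layered perceptron with hard limiting nodes. If $V_i$ is defined by $k_i$ half-spaces, the known construction uses output weights of size at least $k_2\cdots k_l$. We study how far these weights can be reduced when arbitrarily many hidden nodes may be added. Weights are real, identical hidden nodes are merged, and the largest weight is measured against the gap between the two classes. For $N\ge5$ the worst case is $\prod_{i\ge2}\min(k_i,N)$, up to a factor $3^l$. For $N=3,4$ it is still exponential in $l$. In the plane, the worst case over all $k_i$ is linear in $l$. The lower bounds also hold for integer weights. The upper bounds do not limit the number of hidden nodes.

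**Keywords:** Exact Classification, Two-Layered Perceptrons, Iterated Differences, Size of Weights

## 1 Introduction

In [13], Zwietering, Aarts and Wessels proved that every iterated difference of pseudo-polyhedra is classified by an exact two-layered perceptron, and they gave a formula for its weights. They regarded the formula as having limited practical value, because the weights grow like the product of the numbers of half-spaces of the polyhedra. This paper asks how much of that growth is due to the formula and how much to the subsets themselves.

Why should smaller weights be possible? The formula uses only the half-spaces of the decomposition, whereas a perceptron may have any number of further hidden nodes. Such nodes can approximate every continuous function on a compact set [4], so they can carry the net input from a large value at one part of the boundary to a small value at the next. On Boolean inputs, an extra layer is known to remove the large weights of a single threshold gate [7]. A lower bound must therefore survive every choice of additional nodes.

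The answer depends on the dimension $N$. If each polyhedron has at most $(N-1)/2$ half-spaces, the whole product can be necessary, however long the decomposition is. On the other hand, no polyhedron has to cost more than a factor $2N+3$, however many half-spaces it has. Exponential growth in the length first becomes unavoidable in dimension three. In the plane it can always be replaced by linear growth.

Earlier work on iterated differences concerns mainly their recognition and the choice of the hidden nodes; see also Shonkwiler [12]. Mayoraz [9] gave a recognition algorithm that always stops, and showed that the essential hyperplanes suffice for the hidden layer. Large weights are known to be necessary for single threshold gates [8, 10], and for decision lists in several depth-two models [1, 3]. Those results concern Boolean inputs and need a growing number of them. We know of no earlier bounds of the present kind, in which the dimension is fixed and the hidden layer is unrestricted.

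Three of our tools have predecessors. The jump of the net input across a hyperplane is the same everywhere, a fact that underlies the necessary conditions in [6, 13]. Opposite sectors at a multiple point were compared by Brightwell, Kenyon and Paugam-Moisy [2]. The idea of prescribing the jumps and approximating a continuous remainder goes back to Gibson's work in the plane [5].

Section 2 defines the quantity to be estimated. Section 3.1 gives the lower bounds, Section 3.2 the general upper bound, and Section 3.3 the upper bound in the plane. Section 4 lists what remains open. All proofs are collected in the Appendix.

## 2 Preliminaries

Half-spaces are neither empty nor the whole space, and $V^*$ is the complement of $V$. The *net input* of the output node of a two-layered perceptron (2-LP) is a function

$$F=b+\sum_t a_t\mathbf 1_{H_t},\tag{1}$$

where the $H_t$ are finitely many closed half-spaces. We merge identical hidden nodes, so the $H_t$ are pairwise distinct. The real numbers $a_t$ are the *weights* of $F$. The functions (1) form a vector space $\mathcal N$. Its closure under uniform convergence on the whole space is denoted by $\overline{\mathcal N}$.

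The 2-LP is *exact* for $V$ if $V=\{x\mid F(x)\ge0\}$. For $V\ne\emptyset,\mathbb R^N$ its *gap* $\gamma=\min_VF-\max_{V^*}F$ is then positive, and we define

$$\omega(V)=\inf\ \frac{\max_t|a_t|}{\gamma},\tag{2}$$

the infimum being over all exact 2-LPs for $V$. For the two trivial subsets we put $\omega=0$. Integer weights give $\gamma\ge1$, so every exact 2-LP with integer weights has a weight of absolute value at least $\omega(V)$.

A *pseudo-polyhedron* is an intersection of finitely many open or closed half-spaces. It is a *polyhedron* if these are all closed. A *decomposition of type* $(k_1,\dots,k_l)$, and of *length* $l$, is an expression

$$V=V_1\setminus V_2\setminus\cdots\setminus V_l:=V_1\setminus(V_2\setminus(\cdots\setminus V_l)),$$

in which $V_i$ is a pseudo-polyhedron defined by at most $k_i$ half-spaces. These half-spaces are said to have *level* $i$. The *level* $\lambda(x)$ of a point is the least $i$ with $x\notin V_i$, or $l+1$ if there is none. Thus $V$ consists of the points of even level. After division by the gap and a change of bias, an exact 2-LP satisfies

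$$(-1)^{\lambda(x)}F(x)\ge\tfrac12 .\tag{3}$$

We write $\omega(N,l)$ for the supremum of $\omega(V)$ over the subsets of $\mathbb R^N$ with a decomposition of length at most $l$.

The following result is our point of comparison.

**Theorem 1** ([13], Corollaries 1 and 2) *Let $u_{l+1}=0$, $u_l=1$ and $u_{i-1}=k_iu_i+u_{i+1}$, where all $k_i\ge1$. A subset with a decomposition of type $(k_1,\dots,k_l)$ has an exact 2-LP in which, before merging, each half-space of level $i$ gives one hidden node of weight $\pm u_i$.*

The recursion gives

$$k_2\cdots k_l\ \le\ u_1\ \le\ k_2\cdots k_l\prod_{i=2}^{l-1}\Bigl(1+\frac1{k_ik_{i+1}}\Bigr).\tag{4}$$

Weights can be read off from the values of the net input.

**Lemma 1** *(i) Let $F\in\mathcal N$ and let $H$ be a closed half-space. If $x\in\partial H$ lies on no other hyperplane of $F$, and $x'\notin H$ is close enough to $x$, then $F(x)-F(x')$ is the weight of $H$ (zero if $H$ does not occur). In particular, all weights are at most $\sup F-\inf F$ in absolute value.*

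*(ii) If some $F\in\overline{\mathcal N}$ satisfies $1\le(-1)^\lambda F\le R$ everywhere, then $\omega(V)\le R$.*

The *jump* $J_F(\Pi)$ across a hyperplane $\Pi$ is the absolute difference of the weights of its two closed half-spaces. It is the absolute change of $F$ when $\Pi$ alone is crossed. Some weight has absolute value at least $J_F(\Pi)/2$.

## 3 Main results

### 3.1 A lower bound for the weights of an exact 2-LP

Our first result shows that the product in (4) can be forced in a dimension that does not depend on $l$.

**Theorem 2** *Let $N\ge5$ and $k_1,\dots,k_l\ge1$. Some $V\subseteq\mathbb R^N$ has a decomposition of type $(k_1,\dots,k_l)$ into polyhedra and satisfies*

$$\omega(V)\ \ge\ \prod_{i=2}^l\min\bigl(k_i,\lfloor (N-1)/2\rfloor\bigr).$$

For example, let all $k_i$ equal $k\ge2$ and let $N=2k+1$. Then a weight $k^{l-1}$ is necessary. By (4), no number of extra nodes improves on Theorem 1 by more than a factor $1+k^{-2}$ per polyhedron.

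In the construction, all hyperplanes of odd level contain a common subspace. Near this subspace every net input splits into a sum of two functions, one of which sees the odd levels and the other the even levels. Each function has to exceed the previous values of the other, and each corner of a polyhedron multiplies the amount to be exceeded.

The lower dimensions need a different construction.

**Theorem 3** *For every $r\ge0$ and $N\ge2$, some $V\subseteq\mathbb R^N$ has a decomposition into $4r+1$ polyhedra, with at most $6r+1$ half-spaces in all, and satisfies*

$$\omega(V)\ge r+\tfrac12\ \text{ if }N=2,\qquad \omega(V)\ge2^{r-1}\ \text{ if }N\ge3 .$$

In particular, some subset of $\mathbb R^3$ has an exact 2-LP with $6r+1$ hidden nodes, while every exact unweighted vote of half-spaces needs at least $2^{r-1}$ voters, even if repetitions are allowed.

### 3.2 An upper bound for the weights of an exact 2-LP

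The factor $k_i$ in Theorem 1 comes from counting the violated half-spaces of $V_i$. This count is zero on $V_i$ and lies between $1$ and $k_i$ elsewhere. We replace it by a function whose range depends only on the dimension.

Identify $\mathbb R^N$ with the hyperplane $x_0=1$ of $\mathbb R^d$, where $d=N+1$. Each half-space becomes a *constraint* $f_j\le0$ or $f_j<0$, with $f_j$ a non-zero linear form. Members of $\overline{\mathcal N}$ on $\mathbb R^d$ restrict to members of $\overline{\mathcal N}$ on $\mathbb R^N$.

Let $L$ be a linear subspace of $\mathbb R^d$. We call $h$ an *$L$-function* if $h(tx+y)=h(x)$ for all $t>0$ and $y\in L$, and if outside $L$ the function $h$ is continuous and $h(x)+h(-x)$ is constant. The next lemma is essentially a known property of the hemispherical transform; see [11].

**Lemma 2** *Every $L$-function belongs to $\overline{\mathcal N}$.*

Now fix finitely many constraints. A *flat* is an intersection of hyperplanes $f_j=0$, the whole space included. The *constraints of a flat $L$* are those whose forms vanish on $L$. The signs of these forms divide $\mathbb R^d\setminus L$ into *$L$-cells*.

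For an $L$-cell $\sigma$, let $\sigma_j\in\{-1,0,1\}$ be the sign of $f_j$ on $\sigma$, and let $L_\sigma\supsetneq L$ be the smallest flat containing $L$ and $\sigma$. For $x\notin L$ put

$$r_\sigma(x)=\min_{j:\ \sigma_j\ne0}\max(0,\sigma_jf_j(x)),\qquad \rho_\sigma(x)=\frac{r_\sigma(x)}{\sum_{\sigma'}r_{\sigma'}(x)},$$

where $j$ runs over the constraints of $L$. The denominator is positive, because the cell containing $x$ contributes to it. We have $\rho_\sigma(x)>0$ exactly when $x$ has all the non-zero signs of $\sigma$.

We define functions $G_L$ and numbers $\kappa(L)$ in order of increasing codimension, starting from $G_{\mathbb R^d}=0$ and $\kappa(\mathbb R^d)=0$. For any other flat $L$, choose $\kappa(L)$ and numbers $c_L(\sigma)$ such that

$$c_L(\sigma)+c_L(-\sigma)+\kappa(L_\sigma)=\kappa(L)\quad\text{for every $L$-cell }\sigma.\tag{5}$$

Let $G_L$ be any constant on $L$, and put

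$$G_L(x)=\sum_\sigma\rho_\sigma(x)\bigl(G_{L_\sigma}(x)+c_L(\sigma)\bigr)\qquad(x\notin L).\tag{6}$$

**Lemma 3** *If (5) holds for all flats other than $\mathbb R^d$, then every $G_L$ belongs to $\overline{\mathcal N}$.*

Since (6) is a convex combination, its size does not grow with the number of cells. This gives the replacement for the count.

**Lemma 4** *For every pseudo-polyhedron $Q\subseteq\mathbb R^N$ there is a $g\in\overline{\mathcal N}$ with $g=0$ on $Q$ and $1\le g\le2N+2$ on $Q^*$.*

**Theorem 4** *If $V\subseteq\mathbb R^N$ has a decomposition of type $(k_1,\dots,k_l)$, then*

$$\omega(V)\ \le\ 3\prod_{i=2}^l\bigl(1+\min(k_i,2N+2)\bigr).$$

For $N\ge5$ and $k\ge1$ we have $\lfloor(N-1)/2\rfloor\ge N/3$ and $1+\min(k,2N+2)\le3\min(k,N)$. Theorems 2 and 4 therefore combine as follows.

**Corollary 1** *Let $N\ge5$, $k_1,\dots,k_l\ge1$ and $T=\prod_{i=2}^l\min(k_i,N)$. The supremum of $\omega(V)$ over the subsets of $\mathbb R^N$ with a decomposition of type $(k_1,\dots,k_l)$ lies between $3^{-l}T$ and $3^lT$.*

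### 3.3 A linear bound in the plane

Theorem 4 treats the polyhedra one at a time, which costs a factor for each of them. In the plane, Lemma 3 can be applied to the whole decomposition at once. Each level then costs only an additive constant.

**Theorem 5** *There is an absolute constant $C$ such that $\omega(V)\le Cl$ for every $V\subseteq\mathbb R^2$ with a decomposition of length $l$.*

The subset may be unbounded, and open, closed and lower-dimensional pieces are all allowed. The following example shows that Theorems 4 and 5 fail if additional hidden nodes are forbidden.

**Theorem 6** *For all $m\ge2$ and $l\ge1$, there is an iterated difference of $l$ regular $2m$-gons with the following property. Every exact 2-LP whose hidden half-planes are all bounded by side lines of these polygons has $\max_t|a_t|/\gamma\ge\frac12(m-1)^{l-1}$.*

A half-space has $\omega=1$ by Lemma 1. Together with Theorems 2–5, this gives the dependence on the length alone.

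**Corollary 2** *We have $\omega(2,l)=\Theta(l)$, and for $N\ge3$*

$$\max\Bigl(2^{\lfloor(l-1)/4\rfloor-1},\ \lfloor(N-1)/2\rfloor^{\,l-1}\Bigr)\ \le\ \omega(N,l)\ \le\ 3(2N+3)^{l-1}.$$

## 4 Concluding remarks

The large weights observed in [13] have two causes. One is the number of half-spaces per polyhedron, whose effect can be capped by a multiple of the dimension. The other is the number of polyhedra, which in the worst case forces linear growth in the plane and exponential growth from dimension three onwards. The lower bounds apply to every exact 2-LP, including one found by a learning algorithm.

Two questions remain. For $N\ge3$ we have placed the growth factor per polyhedron between $\max(2^{1/4},\lfloor(N-1)/2\rfloor)$ and $2N+3$, but have not determined it. Also, the upper bounds use real weights and an unspecified number of hidden nodes. We do not know whether they can be attained with integer weights, or with a number of nodes polynomial in the number of half-spaces.

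## Appendix

Throughout, $\theta(s)=1$ for $s\ge0$ and $\theta(s)=0$ for $s<0$.

### Proof of Lemma 1

(i) Nodes bounded by other hyperplanes take the same value at $x$ and $x'$. So does the closed half-space opposite to $H$, which contains both points. Only $H$ contributes to the difference.

(ii) Approximate $F$ within $\varepsilon<1$ by a member of $\mathcal N$. The resulting 2-LP is exact and has gap at least $2-2\varepsilon$. By (i), its weights are at most $2R+2\varepsilon$ in absolute value. Let $\varepsilon\to0$. ∎

### Proof of Theorem 2

Put $n_i=\min(k_i,\lfloor(N-1)/2\rfloor)$. We construct $V$ with $\omega(V)\ge n_2\cdots n_l$.

*The subset.* Write $\mathbb R^N=X\times Y\times\mathbb R$, where $X$ and $Y$ have dimension at least $\lfloor(N-1)/2\rfloor\ge2$. Let $E_i=X$ for even $i$ and $E_i=Y$ for odd $i$. Choose distinct unit vectors $x_i\in E_i$ for $i=1,\dots,l$. Choose linearly independent $\nu_{i1},\dots,\nu_{in_i}\in E_i$ close to $x_i$, and put

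$$Q_i=\{x\in E_i\mid \nu_{ij}\cdot(x-x_i)\le0,\ j=1,\dots,n_i\}.$$

The inequality $x_i\cdot(x-x_i)<0$ holds at the origin and at every unit vector other than $x_i$. We may therefore assume that the origin and all the other chosen vectors of $E_i$ are interior to $Q_i$. Define

$$V_i=Q_i\times Y\times\mathbb R\quad(i\text{ even}),\qquad V_i=\{(p,q,t)\mid\nu_{ij}\cdot(q-tx_i)\le0\text{ for all }j\}\quad(i\text{ odd}).$$

Give $p\in X$ as its level the least even $i$ with $p\notin Q_i$. If there is none, its level is the even member of $\{l+1,l+2\}$. Define the level of $q\in Y$ in the same way with odd indices. For $t>0$, the number $\lambda(p,tq,t)$ is the smaller of these two levels.

*Splitting the net input.* Let $F$ satisfy (3). A hidden node has the form $\theta(\varphi(p)+\psi(q,t))$, with $\varphi$ affine and $\psi$ linear. Call $p$ *generic* if $\varphi(p)\ne0$ for every node with $\varphi\not\equiv0$. For generic $p$, arbitrary $q$ and small $t>0$, the value of the node at $(p,tq,t)$ is $\theta(\varphi(p))$ if $\varphi\not\equiv0$, and $\theta(\psi(q,1))$ otherwise. Hence

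$$\lim_{t\downarrow0}F(p,tq,t)=A(p)-B(q),$$

where $A$ and $B$ are net inputs on $X$ and $Y$. Distinct nodes with $\varphi\equiv0$ give distinct half-spaces of $Y$, or constants. So every weight of $B$ is, up to sign, a weight of $F$.

For $1\le i\le l+2$, let $m_i$ and $M_i$ be the least and greatest values at points of level $i$. For even $i$ we use $A$ at generic points, and for odd $i$ we use $B$. All levels occur, near the $x_i$ or near the origin. By (3),

$$m_i\ge M_{i+1}+\tfrac12\qquad(1\le i\le l+1).\tag{7}$$

Add the same constant to $A$ and $B$ so that $M_{l+1}=0$. Then $M_{l+2}\le-\frac12$. Put $e_i=\frac12$ if $i\equiv l\pmod2$, and $e_i=0$ otherwise. The values just considered at points of $E_i$ of level greater than $l$ are then at most $-e_i$. Put $d_i=m_i+e_i$, so that $d_l\ge1$ by (7).

*The effect of a corner.* Fix $i\le l$ and write $n=n_i$. Take affine coordinates $y$ on $E_i$, with origin $x_i$, in which $Q_i=\{y_1\le0,\dots,y_n\le0\}$. For $s\in\{-1,1\}^n$ consider the point

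$$y(s)=(s_1\varepsilon,\ s_2\varepsilon^2,\dots,s_n\varepsilon^n,\ \varepsilon^{n+1},\dots,\varepsilon^{\dim E_i}).$$

For small $\varepsilon>0$, the sign of a non-zero affine function at $y(s)$ is decided by its first non-zero coefficient, the constant term coming first. This sign is non-zero and depends on at most one $s_j$. Thus the points are generic if $i$ is even, and the value $v(s)$ of $A$ or $B$ at $y(s)$ is an affine function of $s$. If $s^j$ has its only positive entry in position $j$, it follows that

$$v(1,\dots,1)=\sum_{j=1}^nv(s^j)-(n-1)\,v(-1,\dots,-1).$$

The point $y(-1,\dots,-1)$ has level greater than $l$, and all other $y(s)$ have level $i$. Therefore

$$M_i\ge n_im_i+(n_i-1)e_i=n_id_i-e_i.$$

For $i\ge2$, (7) now gives $d_{i-1}\ge M_i+\frac12\ge n_id_i$. Hence $d_1\ge n_2\cdots n_l$.

*A large weight.* Choose $q$ near $x_1$ in the relative interior of a facet of $Q_1$, and on no other hyperplane of $B$. Its level is greater than $l$. A nearby point $q'$ beyond the facet has level $1$, so $B(q')-B(q)\ge m_1+e_1=d_1$. By Lemma 1(i), $B$ has a weight of absolute value at least $d_1$, and hence so does $F$. ∎

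### Proof of Theorem 3

We first treat $N=2$ and $N=3$, with coordinates $(x,y)$ and $(x,y,z)$. In both cases let

$$D_1=\{y\le0\},\qquad D_2=\{y\le-|x|\}.$$

For $N=2$ put

$$D_3=D_4=\{y\le-\tfrac12\},\qquad S(x,y)=\bigl(\tfrac y{10},\tfrac x{10}-1\bigr).$$

For $N=3$ put

$$D_3=\{y\le-2x,\ z\le1\},\qquad D_4=\{z\ge-1\},\qquad S(x,y,z)=\bigl(\tfrac y{10},\tfrac x{10}-1,\tfrac z{10}\bigr).$$

The affine bijection $S$ maps $\{y=0\}$ onto $\{x=0\}$. It maps the cube $Z=[-3,3]^N$ into $Z\cap D_1\cap\dots\cap D_4$. Define

$$V^{(0)}=D_1,\qquad V^{(r+1)}=D_1\setminus D_2\setminus D_3\setminus D_4\setminus S(V^{(r)}).$$

Then $V^{(r)}$ has a decomposition into $4r+1$ polyhedra with at most $6r+1$ half-spaces.

We claim that if $F$ satisfies (3) on $Z$ for $V^{(r)}$, then $J_F(\{y=0\})$ is at least $2r+1$ for $N=2$, and at least $2^r$ for $N=3$. This gives the required bounds, and it is clear for $r=0$.

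Suppose that $F$ satisfies (3) on $Z$ for $V^{(r+1)}$. Then $F\circ S$ does so for $V^{(r)}$, and the induction hypothesis bounds $J'=J_F(\{x=0\})$ from below. With $J=J_F(\{y=0\})$, it suffices to prove $J\ge J'+2$ for $N=2$ and $J\ge2J'$ for $N=3$.

Put $f=-F$. On $Z$ we have $f\ge\frac12$ at odd levels and $f\le-\frac12$ at even levels. For small $\eta>0$ we use the directions

$$v_1=(1,\eta),\quad v_2=(1,-\eta),\quad v_3=(\eta,-1),\quad v_4=(-\eta,-1).$$

*Case $N=2$.* We have $\theta=\frac12+\frac12\operatorname{sgn}$ away from zero. So for all but finitely many directions $v$, and small $\varepsilon>0$,

$$f(\varepsilon v)=c+G(v),$$

where $c$ is constant and $G$ is odd. Moreover $J=|G(v_1)-G(v_2)|$ and $J'=|G(v_3)-G(v_4)|$.

The directions $v_2$ and $-v_1$ have level 2. Adding their inequalities gives $J\ge2c+1$. The directions $v_3,v_4$ have level 3, and their opposites have level 1. Hence $|G(v_3)|,|G(v_4)|\le c-\frac12$, and $J'\le2c-1\le J-2$.

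*Case $N=3$.* Choose points $p_\pm$ on the $z$-axis near $(0,0,\pm2)$, such that every plane of $F$ through either point contains the axis. As before,

$$f(p_\pm+\varepsilon(v,0))=c_\pm+G(v).$$

The odd function $G$ is the same at both points, because it comes from the planes containing the axis. The formulas for $J$ and $J'$ remain valid. We make three comparisons.

- At $p_+$, the directions $v_2$ and $-v_1$ have level 2. Hence $J>2c_+$.
- At $p_-$, a direction near $(1,-\frac32)$ has level 3 and its opposite has level 1. Hence $c_->0$.
- The directions $v_3,v_4$ have level 3 at $p_+$ and level 4 at $p_-$. Hence $G(v_3)$ and $G(v_4)$ lie between $-c_+$ and $-c_-$.

Together these give $J'<c_+-c_-<c_+<J/2$, which proves the claim.

*Case $N\ge4$.* It suffices to show $\omega(V\times\mathbb R)\ge\omega(V)$. Restrict an exact 2-LP for $V\times\mathbb R$ to a fixed value of the last coordinate. Two distinct half-spaces can restrict to the same half-space for at most one such value. So for a suitable value no nodes merge, apart from constant ones that enter the bias. The restriction is exact for $V$, and its gap is no smaller. ∎

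### Proof of Lemma 2

Passing to the quotient by $L$, we may assume that $L=\{0\}\subseteq\mathbb R^r$. The cases $r\le1$ are immediate, so let $r\ge2$. An $L$-function is the sum of a constant, a multiple of $\mathbf 1_{\{0\}}$, and an odd $L$-function.

The indicator of a hyperplane is $\theta(a\cdot x)+\theta(-a\cdot x)-1$. Take $n$ hyperplanes through the origin, any $r$ of which meet only there. The average of their indicators is $1$ at the origin and at most $(r-1)/n$ elsewhere. Hence $\mathbf 1_{\{0\}}\in\overline{\mathcal N}$.

It remains to approximate a continuous odd function on the unit sphere $\mathbb S$ by linear combinations of the functions $\operatorname{sgn}(a\cdot x)=\theta(a\cdot x)-\theta(-a\cdot x)$. By the Weierstrass theorem, it suffices to treat a homogeneous polynomial $P$ of odd degree $k$. Fourier inversion gives a rapidly decreasing function $u$ with

$$P(x)e^{-|x|^2}=\int_{\mathbb R^r}\sin(a\cdot x)\,u(a)\,da .$$

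Replace $x$ by $tx$ with $|x|=1$, integrate against $dt/t$ over $(0,T)$, and let $T\to\infty$. The integrals $\int_0^T\sin(ts)\,dt/t$ are uniformly bounded and tend to $\frac\pi2\operatorname{sgn}s$. By dominated convergence,

$$P(x)\int_0^\infty t^{k-1}e^{-t^2}dt=\frac\pi2\int_{\mathbb R^r}\operatorname{sgn}(a\cdot x)\,u(a)\,da .$$

In polar coordinates this reads $P(x)=\int_{\mathbb S}\operatorname{sgn}(a\cdot x)w(a)\,da$, with $w$ bounded.

Partition $\mathbb S$ into finitely many measurable pieces of diameter at most $\delta$. Inside the sign, replace $a$ by a fixed point of its piece. This changes the integrand only where $|a\cdot x|\le\delta$, a set of measure $O(\delta)$ uniformly in $x$. The resulting finite sums therefore converge uniformly to $P$. ∎

### Proof of Lemma 3

Define $h_L$ and $\beta_L$ recursively by

$$G_L=\sum_{M\supseteq L}h_M,\qquad\kappa(L)=\sum_{M\supseteq L}\beta_M,$$

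where $M$ runs over flats. We show by induction on the codimension that $h_L$ is an $L$-function with $h_L(x)+h_L(-x)=\beta_L$ outside $L$. Lemma 2 then completes the proof. For the whole space we have $h=0$, and the invariance $h_L(tx+y)=h_L(x)$ is clear from (6).

For an $L$-cell $\sigma$, let $\mathcal M_\sigma$ be the set of flats $M\supsetneq L$ that do not contain $L_\sigma$. Put $R_\sigma=\sum_{M\in\mathcal M_\sigma}h_M$. Outside $L$, (6) gives

$$h_L=\sum_\sigma\rho_\sigma\,\bigl(c_L(\sigma)-R_\sigma\bigr).\tag{8}$$

Each $M\in\mathcal M_\sigma$ lies in a hyperplane $f_j=0$ with $\sigma_j\ne0$, so it does not meet the open set $\{\rho_\sigma>0\}$. By induction, $R_\sigma$ is continuous on that set and bounded everywhere. Since $\rho_\sigma$ is continuous outside $L$, so is each term of (8).

Finally, $\rho_{-\sigma}(-x)=\rho_\sigma(x)$ and $R_{-\sigma}=R_\sigma$. Therefore

$$h_L(x)+h_L(-x)=\sum_\sigma\rho_\sigma(x)\Bigl(c_L(\sigma)+c_L(-\sigma)-\sum_{M\in\mathcal M_\sigma}\beta_M\Bigr).$$

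By (5), each bracket equals $\kappa(L)-\sum_{M\supsetneq L}\beta_M=\beta_L$. ∎

### Proof of Lemma 4

Use the constraints of $Q$, and put $\kappa(L)=2\operatorname{codim}L$. Let $Q_L$ be the set of points satisfying all constraints of $L$.

Call an $L$-cell *bad* if one of its signs is positive. At least one of $\sigma$ and $-\sigma$ is bad. Put $\Delta=\kappa(L)-\kappa(L_\sigma)\ge2$. If both cells are bad, give both the value $c_L=\Delta/2$. Otherwise give the bad cell the value $\Delta$ and the other the value $0$. Then (5) holds. On $L$, let $G_L=0$ if $L\subseteq Q_L$, and $G_L=1$ otherwise.

We show by induction that $G_L=0$ on $Q_L$ and $1\le G_L\le\kappa(L)$ elsewhere. This is clear on $L$. Let $x\notin L$, and consider a term of (6) with $\rho_\sigma(x)>0$.

- If $\sigma$ is bad, then $x\notin Q_L$. Since $0\le G_{L_\sigma}\le\kappa(L_\sigma)$, the number $G_{L_\sigma}(x)+c_L(\sigma)$ lies in $[1,\kappa(L)]$.
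- If $\sigma$ is not bad, then $c_L(\sigma)=0$, and $x\in Q_L$ if and only if $x\in Q_{L_\sigma}$. The induction hypothesis applies directly.

So (6) is a convex combination of zeros when $x\in Q_L$, and of numbers in $[1,\kappa(L)]$ otherwise. Take for $L$ the smallest flat, whose codimension is at most $N+1$. By Lemma 3, the restriction of $G_L$ to $x_0=1$ is the required function. ∎

### Proof of Theorem 4

Put $K_i=\min(k_i,2N+2)$. For $i\ge2$ choose $g_i\in\overline{\mathcal N}$ that vanishes on $V_i$ and lies in $[1,K_i]$ elsewhere, using either Lemma 4 or the number of violated half-spaces. Let $g_1$ be the number of distinct violated half-spaces of $V_1$. It belongs to $\mathcal N$, and its weights have absolute value at most $1$.

Starting from $F_{l+1}=(-1)^{l+1}$ and $R_{l+1}=1$, define

$$F_i=F_{i+1}+(-1)^i(R_{i+1}+1)\,g_i,\qquad R_i+1=(1+K_i)(R_{i+1}+1).$$

By induction, $|F_i|\le R_i$ for $i\ge2$. For every $i\ge1$ we have $F_i=F_{i+1}$ on $V_i$, and $(-1)^iF_i\ge1$ outside $V_i$. Hence $(-1)^\lambda F_1\ge1$ everywhere.

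In the formula for $F_1$, replace $F_2$ by a member of $\mathcal N$ within distance $\varepsilon<1$. This gives an exact 2-LP with gap at least $2-2\varepsilon$. By Lemma 1(i), its weights have absolute value at most

$$2(R_2+\varepsilon)+R_2+1\ \le\ 3(R_2+1)\ =\ 6\prod_{i=2}^l(1+K_i).$$

Let $\varepsilon\to0$. ∎

### Proof of Theorem 5

All constants implied by $O(\cdot)$ are absolute.

*Reduction to a wedge.* List the half-planes $D_1,\dots,D_n$ of the decomposition in order of level. If their boundaries are all parallel, then $(-1)^\lambda$ is a step function of one linear coordinate. It belongs to $\mathcal N$, and $\omega(V)\le1$.

Otherwise, let $D_{s+1}$ be the first half-plane whose boundary is not parallel to that of $D_1$. It suffices to find $G\in\overline{\mathcal N}$ with

$$|G|\le R=O(l)\ \text{ everywhere},\qquad(-1)^\lambda G\ge1\ \text{ on }D_1\cap D_{s+1}.\tag{9}$$

To see this, let $g$ be zero on $D_1\cap\dots\cap D_s$ and equal to $(-1)^\lambda$ elsewhere. This is again a step function of one coordinate. Let $g'$ be zero on $D_{s+1}$ and equal to $(-1)^j$ elsewhere, where $j$ is the level of $D_{s+1}$. Then

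$$F=G+(R+1)g'+(2R+2)g$$

satisfies $1\le(-1)^\lambda F\le4R+3$, and Lemma 1(ii) applies.

*Notation.* Pass to constraints on $\mathbb R^3$, and add the constraint $-x_0\le0$ with level 1. Let $K$ be the cone on which $-x_0$ and the forms of $D_1$ and $D_{s+1}$ are all non-positive. These three forms are independent. Hence $\{0\}$ is a flat and $K\cap(-K)=\{0\}$.

Let $\lambda_L(x)$ be the least level of a constraint of $L$ that $x$ violates. Let $\tau_L(\sigma)$ be the least level of a constraint of $L$ whose form is positive on the $L$-cell $\sigma$. Both are $l+1$ if there is no such constraint. Then

$$\rho_\sigma(x)>0\ \Longrightarrow\ \lambda_L(x)=\min\bigl(\tau_L(\sigma),\lambda_{L_\sigma}(x)\bigr).\tag{10}$$

For $1\le t\le l+1$, call a number $c$ *admissible for* $(L,t)$ if

$$(-1)^{\min(t,\lambda_L(x))}\bigl(G_L(x)+c\bigr)\ge1\qquad\text{for all }x\in\mathbb R^3 .$$

For the whole space, $(-1)^t$ is admissible. We now make the choices in (5) and (6) for planes, for lines and for the origin. Put $W_i=10(l+1-i)$.

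*Step 1: planes.* On the two open sides of a plane $M$, and on $M$ itself, $G_M$ may be given any three values. The number $\kappa(M)$ is then the sum of the values on the two sides.

The function $\lambda_M$ is constant on each of these three parts. Let $j=j(M)$ be the least level of a constraint of $M$. Call a part *early* if $\lambda_M=j$ on it, and *late* otherwise. The number $e$ of early open sides is 1 or 2.

Put $G_M=(-1)^jW_j/e$ on the early parts. If there are two late parts with different levels $a<b$, give them the values $(-1)^a$ and $-(-1)^a$ respectively. Otherwise give all late parts the value $0$. This choice has three properties.

(a) $|\kappa(M)-(-1)^jW_j|\le1$.

(b) If $t>j$, then one of $0,2,-2$ is admissible for $(M,t)$. Indeed, if the late parts require a common sign, then $2$ or $-2$ provides it. If they require different signs, then $t>a$, and $0$ provides them. The early parts keep their sign because $W_j/e\ge5$. If $t\le j$, then $(-1)^t(W_j+1)$ is admissible. So an admissible number of size $O(l)$ exists for every $t$.

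(c) The number $c_M=1-\min G_M$ satisfies $\kappa(M)+2c_M\le W_j+5$. For even $j$ this follows from (a) and $\min G_M\ge-1$. For odd $j$ it follows from (a) and $\min G_M\ge-W_j$. The same estimate holds if $G_M$ and $\kappa(M)$ are both negated.

For $M=\mathbb R^3$ the same definition gives $c_M=1$ and $\kappa(M)+2c_M=2$.

*Step 2: lines.* Let the flat $L$ be a line. Its two open half-lines are $\{0\}$-cells, and at most one of them lies in $K$. Let $t_L$ be the value of $\tau_{\{0\}}$ on that half-line, or $l+1$ if there is none. We construct $G_L$ so that $0$ is admissible for $(L,t_L)$, with $|G_L|$ and $|\kappa(L)|$ of size $O(l)$.

On $L$ itself we take the required value $\pm1$. For an $L$-cell $\sigma$, put $t(\sigma)=\min(t_L,\tau_L(\sigma))$. By (6) and (10), it suffices to satisfy (5) with numbers $c_L(\sigma)=O(l)$ that are admissible for $(L_\sigma,t(\sigma))$.

Let $i$ be the minimum of $t_L$ and the levels of the constraints of $L$. We assume that $i$ is even. For odd $i$, the same argument applies with all functions and constants negated. Call a pair $\pm\sigma$ *free* if $t(\sigma)=i$ or $t(-\sigma)=i$.

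Consider a free pair, say with $t(-\sigma)=i$, and put $M=L_\sigma$. Since $\lambda_M\ge i$, every number at least $c_M$ is admissible for $(M,i)$. Take $c=O(l)$ admissible for $(M,t(\sigma))$, and put $c_L(\sigma)=\min(c,c_M)$. This number is still admissible: values required to be negative do not increase, and $G_M+c_M\ge1$ everywhere. Now define $c_L(-\sigma)$ by (5). It is at least $c_M$, and hence admissible, provided that

$$\kappa(L)\ge\kappa(M)+2c_M.\tag{11}$$

If all pairs are free, we take $\kappa(L)=W_1+5$. Then (11) follows from (c).

Suppose instead that a pair $\pm\sigma_0$ is not free. Then $t_L>i$, so $L$ has constraints of level $i$, and all their forms vanish on $\sigma_0$. These constraints therefore all belong to one plane $H=L_{\sigma_0}$, and $\pm\sigma_0$ are the two halves of $H\setminus L$. Consequently every other pair is free, and every other plane $M\supset L$ among the flats has $j(M)\ge i+1$.

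Since $t(\pm\sigma_0)>i=j(H)$, (b) gives admissible numbers $c_L(\pm\sigma_0)$ of absolute value at most 2. Define $\kappa(L)$ by (5) for this pair. By (a),

$$W_i+5\ \ge\ \kappa(L)\ \ge\ W_i-5\ =\ W_{i+1}+5.$$

Together with (c), this proves (11) for all the other pairs. In both cases all numbers chosen have size $O(l)$.

*Step 3: the origin.* Put $\kappa(\{0\})=0$. Each $\{0\}$-cell lies in $K$ or is disjoint from it, and at most one cell of each opposite pair lies in $K$.

For $\sigma\subseteq K$, choose $c_{\{0\}}(\sigma)=O(l)$ admissible for $(L_\sigma,\tau_{\{0\}}(\sigma))$. This is possible by Steps 1 and 2, the choice being $0$ if $L_\sigma$ is a line. Define the value for $-\sigma$ by (5). If neither cell of a pair lies in $K$, give both the value $-\kappa(L_\sigma)/2$.

By Lemma 3 we have $G_{\{0\}}\in\overline{\mathcal N}$, and (6) gives $|G_{\{0\}}|=O(l)$. Let $x\in K\setminus\{0\}$ and $\rho_\sigma(x)>0$. A form that is positive on $\sigma$ is positive at $x$, so $\sigma\subseteq K$. By (10) and admissibility,

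$$(-1)^{\lambda_{\{0\}}(x)}G_{\{0\}}(x)\ge1.$$

On $x_0=1$ we have $\lambda_{\{0\}}=\lambda$, and $D_1\cap D_{s+1}$ lies in $K$. So the restriction of $G_{\{0\}}$ satisfies (9). ∎

### Proof of Theorem 6

Let $V_i=r_iQ$, where $Q$ is a regular $2m$-gon centred at the origin. Fix a ray from the origin that is parallel to no side and passes through no vertex. It crosses exactly $m$ side lines of each $V_i$. Choose the ratios $r_i/r_{i+1}$ so large that the ray crosses all $m$ lines of $V_{i+1}$ before it leaves $V_i$.

Let $F$ satisfy (3) and use only side lines. Averaging $F$ over the rotations of $Q$ preserves (3) and does not increase the largest weight. We may therefore assume that, away from the side lines,

$$F=b+\sum_{i=1}^l(-1)^iw_in_i ,$$

where $n_i$ counts the violated half-planes of $V_i$. Here $|w_i|$ is the jump across a side line of $V_i$.

Put $s_{l+1}=|b|\ge\frac12$. For $i\le l$, let $s_i$ be the value of $|F|$ just after the ray has crossed the last of the $m$ lines of $V_i$. The sign of $F$ changes when the ray leaves $V_i$, so $w_i\ge s_{i+1}+\frac12$. Consequently

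$$s_i=mw_i-s_{i+1}\ge(m-1)w_i .$$

Thus $w_l\ge1$ and $w_{i-1}\ge(m-1)w_i$. The jump $w_1$ is at least $(m-1)^{l-1}$, and some weight has at least half this absolute value. ∎
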